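\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\wstar}{\stackrel{\ast}{\rightharpoonup}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A short proof for the filtered/phase-field method]{A short proof of
existence and $\Gamma$-convergence for filtered/phase-field topology
optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Topology optimization, elasticity, filter, phase field,
$\Gamma$-convergence, Modica--Mortola theorem}

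\begin{abstract}
We give a short, self-contained proof of the existence and
$\Gamma$-convergence theorems of Auricchio, Marino, Mazari, and Stefanelli
for filtered/phase-field compliance minimization. One residual estimate
handles the elastic state. The Modica--Mortola theorem is not assumed: an
explicit family of recovery functions is estimated by Fubini's theorem, with
no approximation of sets and no geometry of interfaces. We also correct one
constant and make precise one hypothesis of the original statements, and show
that both changes are necessary.
\end{abstract}

\maketitle

\section{Introduction}

In elastic topology optimization one looks for the stiffest way of placing a
given amount of material in a design domain. Let $\Omega\subset\R^3$ be a
bounded, connected Lipschitz domain. Its boundary consists of a clamped part
$\Gamma_{\rm D}$ of positive area and a part $\Gamma_{\rm N}$ carrying a
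traction $g\in L^2(\Gamma_{\rm N};\R^3)$. The body force per unit density is
$f\in L^2(\Omega;\R^3)$. Given $0<v_0<|\Omega|$, designs and displacements
range over
\begin{align*}
\Phi&=\Big\{\phi\in L^\infty(\Omega):\ 0\le\phi\le1\ \text{a.e.},\
\int_\Omega\phi\dd x=v_0\Big\},\\
U&=\{u\in H^1(\Omega;\R^3):\ u=0\ \text{on}\ \Gamma_{\rm D}\}.
\end{align*}
The elasticity tensor $s\in\R\mapsto\bC(s)$ is symmetric and continuous, with
$c_0\mathbb I\le\bC\le\mathbb I/c_0$ for some $c_0>0$. Writing $\eps(u)$ for
the symmetrized gradient, the elastic energy and the compliance are
\[
E(\rho,u)=\frac12\int_\Omega\bC(\rho)\eps(u):\eps(u)\dd x,\quad
C(\phi,u)=\int_\Omega\phi f\cdot u\dd x+\int_{\Gamma_{\rm N}}g\cdot u\dd\Gamma .
\]

Without regularization, minimal compliance need not be attained. Two common
remedies are to filter the density \cite{Bourdin} and to add a phase-field
penalty \cite{BC}. Auricchio, Marino, Mazari, and Stefanelli \cite{AMMS}
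combine them. For parameters $\alpha,\beta,\gamma\ge0$ they consider
\begin{equation}\label{eq:P}
\boxed{\ \min_{\phi\in\Phi}\Big\{C(\phi,u)+\alpha P_\gamma(\phi):\
u=\argmin_{v\in U}\big(E(\alpha\phi+\beta K\phi,v)-C(\phi,v)\big)\Big\}\ }
\end{equation}
where $K:L^\infty(\Omega)\to L^1(\Omega)$ is a linear filter and, for a fixed
$\eta>0$,
\begin{align*}
P_\gamma(\phi)&=\eta\int_\Omega\Big(\frac\gamma2|\nabla\phi|^2
+\frac1\gamma\phi^2(1-\phi)^2\Big)\dd x
&&\text{if }\gamma>0,\ \phi\in H^1(\Omega),\\
P_0(\phi)&=\eta\kappa\,|{\rm D}\phi|(\Omega)
&&\text{if }\phi\in BV(\Omega;\{0,1\}).
\end{align*}
In all other cases $P_\gamma(\phi)=\infty$, and we agree that
$0\cdot\infty=0$. Throughout, we take
\begin{equation}\label{eq:kappa}
\kappa=\int_0^1\sqrt2\,s(1-s)\dd s=\frac{\sqrt2}{6}
\end{equation}
and we understand compactness of the filter as
\begin{equation}\label{eq:K}
\phi_n\wstar\phi\ \text{in}\ \Phi\quad\Longrightarrow\quad
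K\phi_n\to K\phi\ \text{in}\ L^1(\Omega).
\end{equation}
By dominated convergence, \eqref{eq:K} holds for every integral operator with
kernel in $L^1(\Omega^2)$, and so for the kernels proposed in \cite{AMMS}.

These two conventions depart from the wording of \cite{AMMS}. There the
constant is $\sqrt2/3$, and $K$ is only called compact, although
\eqref{eq:K} is the property used in the proofs. Read literally, the
$\Gamma$-convergence theorem is false on both counts, see
Remark~\ref{rem}. With \eqref{eq:kappa}--\eqref{eq:K} in place, we prove it
for all values of the parameters.

In \cite{AMMS}, the limit state is identified through the weak convergence of
$\bC(\rho_n)^{1/2}\eps(u_n)$ and a density argument for competitors. The
limit $\gamma\to0$ is delegated to the Modica--Mortola theorem
\cite{MM,Modica}. For the pure phase-field problem, Blank, Garcke, Hecht, and
Rupprecht \cite{BGHR} treat the reduced cost as a continuous perturbation of
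the penalty, and they rely on the same theorem. We follow their scheme, and
obtain the continuity from an estimate of the type of Strang's first lemma
\cite{Ciarlet}.

The hard part of both proofs is the recovery sequence for the perimeter, and
this is where the main simplification lies. In \cite{Modica}, a set of finite
perimeter is first approximated by smooth sets of the right volume, whose
boundaries meet $\partial\Omega$ in a negligible set. The optimal profile is
then composed with the signed distance, and its energy is computed from the
coarea formula and the areas of parallel surfaces. We use instead
\[
x\mapsto q\Big(\frac{w(x)-t}{\gamma\,m(x)}\Big),
\]
where $q$ is the optimal profile, $w$ is a smooth approximation of the design,
and $m$ is a smooth function slightly larger than $|\nabla w|$. A linear
change of variable bounds the \emph{average over $t$} of the energy. The
level sets of $w$ are never examined, so Sard's theorem, the coarea formula,
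and distance functions to interfaces are not needed.

Selecting a level by averaging is a classical device for approximating sets
\cite[Thm.~3.42]{AFP}. The closest use known to us is that of Ambrosio,
Di~Marino, and Gigli \cite{ADG} for the Minkowski content. Poliakovsky
\cite{Pol} also obtains upper bounds without approximating sets, by
convolution with a varying kernel and the fine structure of $BV$ functions.
We have not found the above construction in the literature. Our lower bound
is the usual one of \cite{MM,Modica}, and adjusting the volume in a small
ball is also standard, see for instance \cite{Baldo}.

Apart from Korn's inequality and basic facts on Sobolev spaces, we only use
three textbook properties of $BV$ on a bounded Lipschitz domain
\cite[Sec.~3.1]{AFP}. Bounded subsets of $BV(\Omega)$ are precompact in
$L^1(\Omega)$. The total variation is $L^1$ lower semicontinuous. Every
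$\phi\in BV(\Omega)$ is the $L^1$ limit of functions
$w_k\in C^\infty(\overline\Omega)$ with
$\int_\Omega|\nabla w_k|\dd x\to|{\rm D}\phi|(\Omega)$ (combine
\cite[Thm.~3.9]{AFP} with the density of $C^\infty(\overline\Omega)$ in
$W^{1,1}(\Omega)$).

Section~\ref{sec:ex} proves existence (Theorem~\ref{thm:ex}).
Section~\ref{sec:gamma} proves the main result, $\Gamma$-convergence
(Theorem~\ref{thm:gamma}), including the case of a vanishing weight
$\alpha$ and a design with $P_\gamma(\phi)=\infty$, which the recovery
sequences of \cite{AMMS} do not cover. The independent Section~\ref{sec:L}
derives the Lagrangian formulation from the same residual estimate. We do not
discuss the space discretization considered in \cite{AMMS}.

\section{Existence}\label{sec:ex}

\begin{theorem}[Existence]\label{thm:ex}
For all $\alpha,\beta,\gamma\ge0$, problem \eqref{eq:P} has a solution.
\end{theorem}

We start with the equilibrium problem. By Korn's inequality we may norm $U$
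by $\|v\|_U=\|\eps(v)\|_{L^2}$. For $\rho\in L^1(\Omega)$ and
$\phi\in L^\infty(\Omega)$, the minimizer of $E(\rho,\cdot)-C(\phi,\cdot)$ is
the unique $u\in U$ with
\begin{equation}\label{eq:state}
\int_\Omega\bC(\rho)\eps(u):\eps(v)\dd x=C(\phi,v)\qquad\forall v\in U.
\end{equation}
For $\rho=\alpha\phi+\beta K\phi$ we write $u=S_{\alpha\beta}(\phi)$. Taking
$v=u$ shows that $C(\phi,u)\ge0$ and that $\|u\|_U\le R$, with $R$ independent
of $\rho$ and of $\phi\in\Phi$.

If $u'$ solves \eqref{eq:state} with data $(\rho',\phi')$, then for all
$v\in U$
\begin{align*}
\int_\Omega\bC(\rho')\eps(u'-u):\eps(v)\dd x
&=\int_\Omega\big(\bC(\rho)-\bC(\rho')\big)\eps(u):\eps(v)\dd x\\
&\quad+\int_\Omega(\phi'-\phi)f\cdot v\dd x .
\end{align*}
The choice $v=u'-u$ gives the residual estimate
\begin{equation}\label{eq:res}
c_0\|u'-u\|_U\le\big\|\big(\bC(\rho')-\bC(\rho)\big)\eps(u)\big\|_{L^2}
+\|(\phi'-\phi)f\|_{U^*}.
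\end{equation}

Recall that $\Phi$ is weakly$*$ compact and metrizable. The next statement is
the only passage to the limit in the state that
Theorems~\ref{thm:ex} and~\ref{thm:gamma} require.

\begin{proposition}\label{prop}
Let $(\alpha_n,\beta_n,\gamma_n)\to(\alpha,\beta,\gamma)$ in $[0,\infty)^3$
and $\phi_n\wstar\phi$ in $\Phi$, with
$\limsup_n\alpha_nP_{\gamma_n}(\phi_n)<\infty$. Set
$u_n=S_{\alpha_n\beta_n}(\phi_n)$ and $u=S_{\alpha\beta}(\phi)$. Then:
\begin{itemize}
\item[(i)] $\alpha P_\gamma(\phi)\le\liminf_n\alpha_nP_{\gamma_n}(\phi_n)$,
and $\phi_n\to\phi$ in $L^1(\Omega)$ if $\alpha>0$;
\item[(ii)] $u_n\to u$ strongly in $U$ and $C(\phi_n,u_n)\to C(\phi,u)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We may assume $\alpha>0$, so that $P_{\gamma_n}(\phi_n)$ is bounded for
large $n$. The function $H(s)=\int_0^s\sqrt2\,r(1-r)\dd r$ is a homeomorphism
of $[0,1]$ onto $[0,\kappa]$, and
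\begin{equation}\label{eq:young}
\eta\,|{\rm D}H(\phi_n)|(\Omega)\le P_{\gamma_n}(\phi_n).
\end{equation}
This is Young's inequality if $\gamma_n>0$ and an identity if $\gamma_n=0$.
Hence $H(\phi_n)$, and with it $\phi_n$, is precompact in $L^1(\Omega)$.
Therefore $\phi_n\to\phi$ in $L^1(\Omega)$.

If $\gamma>0$, then $\phi_n\weak\phi$ in $H^1(\Omega)$, and the inequality
follows by weak lower semicontinuity. If $\gamma=0$, then
$\eta\int_\Omega\phi_n^2(1-\phi_n)^2\dd x\le\gamma_nP_{\gamma_n}(\phi_n)\to0$.
Thus $\phi\in\{0,1\}$ a.e.\ and $H(\phi_n)\to\kappa\phi$ in $L^1(\Omega)$, and
the inequality follows from \eqref{eq:young}.

(ii) We have $\alpha_n\phi_n\to\alpha\phi$ in $L^1(\Omega)$, by (i) if
$\alpha>0$ and trivially if $\alpha=0$. By \eqref{eq:K},
$\alpha_n\phi_n+\beta_nK\phi_n\to\alpha\phi+\beta K\phi$ in $L^1(\Omega)$.
Apply \eqref{eq:res} with $u'=u_n$. The first term on the right vanishes in
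the limit by dominated convergence. So does the second, because
$(\phi_n-\phi)f\weak0$ in $L^2$, which embeds compactly into $U^*$. Hence
$u_n\to u$ in $U$. Since $\phi_nf\weak\phi f$ in $L^2$, the compliances
converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
The infimum is finite: use a constant design if $\gamma>0$, and the
characteristic function of a half-space if $\gamma=0$. Take a weakly$*$
convergent minimizing sequence. Its penalties are bounded because the
compliance is nonnegative. By Proposition~\ref{prop} with constant
parameters, its limit is a minimizer.
\end{proof}

\section{$\Gamma$-convergence and parameter asymptotics}\label{sec:gamma}

On $L^\infty(\Omega)\times U$ define
\[
G_{\alpha\beta\gamma}(\phi,u)=
\begin{cases}
C(\phi,u)+\alpha P_\gamma(\phi)&\text{if }\phi\in\Phi\text{ and }
u=S_{\alpha\beta}(\phi),\\
\infty&\text{otherwise.}
\end{cases}
\]

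\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
If $(\alpha_n,\beta_n,\gamma_n)\to(\alpha,\beta,\gamma)$ in $[0,\infty)^3$,
then $G_{\alpha_n\beta_n\gamma_n}$ $\Gamma$-converges to
$G_{\alpha\beta\gamma}$ in the weak$*$ topology of
$L^\infty(\Omega)\times U$.
\end{theorem}

The restriction $\alpha+\beta>0$ of \cite{AMMS} is not needed. In view of
Proposition~\ref{prop}, what remains is to recover the penalty.

\begin{lemma}\label{lem}
Let $\gamma_n\to\gamma$ in $[0,\infty)$ and let $\phi\in\Phi$ satisfy
$P_\gamma(\phi)<\infty$. Then there are $\phi_n\in\Phi$ with $\phi_n\to\phi$
in $L^1(\Omega)$ and $\limsup_nP_{\gamma_n}(\phi_n)\le P_\gamma(\phi)$.
\end{lemma}

\begin{proof}
If $\gamma>0$, take $\phi_n=\phi$. Let $\gamma=0$. We again take
$\phi_n=\phi$ whenever $\gamma_n=0$, so we may assume $\gamma_n>0$ for all
$n$.

\smallskip
{\it Step 1: Averaging over the level.} Fix $\delta>0$ and choose
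$w,m\in C^\infty(\overline\Omega)$ with
\[
\|w-\phi\|_{L^1}\le\delta^2,\qquad m>|\nabla w|\ \text{on}\ \overline\Omega,
\qquad\int_\Omega m\dd x\le|{\rm D}\phi|(\Omega)+\delta .
\]
To do so, take $w=w_k$ as in the Introduction with $k$ large, and
$m=(|\nabla w|^2+\tau)^{1/2}$ with $\tau>0$ small. Let
$\Lambda=\max|\nabla m|/m$.

The profile $q(s)=(1+e^{-\sqrt2s})^{-1}$ satisfies $q'=\sqrt2\,q(1-q)$. Thus
$q'$ decays exponentially and $\int_\R(q')^2\dd s=\kappa$. For $t\in(0,1)$
put
\[
\psi_{n,t}=q(s),\qquad\text{where}\quad
s=s(x,t)=\frac{w(x)-t}{\gamma_n\,m(x)} .
\]
Since $\gamma_n\nabla s=(\nabla w-\gamma_ns\nabla m)/m$, we have
$\gamma_n|\nabla s|\le1+\gamma_n\Lambda|s|$. The integrand of
$P_{\gamma_n}(\psi_{n,t})/\eta$ is therefore
\[
\frac{q'(s)^2}{2\gamma_n}\big(\gamma_n^2|\nabla s|^2+1\big)
\le\frac{q'(s)^2}{\gamma_n}\,(1+\gamma_n\Lambda|s|)^2 .
\]
For fixed $x$, integrate in $t$ and substitute $t=w(x)-\gamma_nm(x)s$. By
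Fubini's theorem,
\begin{equation}\label{eq:avg}
\int_0^1P_{\gamma_n}(\psi_{n,t})\dd t
\le\eta\int_\Omega m\dd x\int_\R q'(s)^2(1+\gamma_n\Lambda|s|)^2\dd s .
\end{equation}
The right-hand side tends to
$\eta\kappa\int_\Omega m\dd x\le P_0(\phi)+\eta\kappa\delta$. Moreover, by
dominated convergence and because $\phi\in\{0,1\}$,
\[
\int_0^1\|\psi_{n,t}-\phi\|_{L^1}\dd t\to
\int_\Omega\int_0^1|\chi_{\{w>t\}}-\phi|\dd t\dd x
\le\|w-\phi\|_{L^1}\le\delta^2 .
\]
Choose $t_n$ at which
$P_{\gamma_n}(\psi_{n,t})+\delta^{-1}\|\psi_{n,t}-\phi\|_{L^1}$ does not
exceed its average over $t\in(0,1)$. Then
\[
\limsup_{n\to\infty}\Big(P_{\gamma_n}(\psi_{n,t_n})
+\delta^{-1}\|\psi_{n,t_n}-\phi\|_{L^1}\Big)
\le P_0(\phi)+(\eta\kappa+1)\delta .
\]
Letting $\delta=\delta_n\to0$ slowly enough, we obtain
$\psi_n\in H^1(\Omega;[0,1])$ with $\psi_n\to\phi$ in $L^1(\Omega)$ and
$\limsup_nP_{\gamma_n}(\psi_n)\le P_0(\phi)$.

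\smallskip
{\it Step 2: Restoring the volume.} As $P_{\gamma_n}$ is invariant under
$\psi\mapsto1-\psi$, it suffices to treat the indices with
$\int_\Omega\psi_n\dd x\le v_0$. Fix a Lebesgue point $y\in\Omega$ of $\phi$
with $\phi(y)=0$, and for $r\ge0$ let
\[
b_{n,r}(x)=\min\big\{1,\,(r-|x-y|)^+/\gamma_n\big\}.
\]
The integrand of $P_{\gamma_n}(b_{n,r})/\eta$ is at most $1/\gamma_n$, and it
vanishes outside a shell of volume at most $4\pi r^2\gamma_n$. Hence
\begin{equation}\label{eq:ball}
P_{\gamma_n}(\max\{\psi_n,b_{n,r}\})
\le P_{\gamma_n}(\psi_n)+P_{\gamma_n}(b_{n,r})
\le P_{\gamma_n}(\psi_n)+4\pi\eta r^2 .
\end{equation}
The function $V_n(r)=\int_\Omega\max\{\psi_n,b_{n,r}\}\dd x$ is continuous,
with $V_n(0)\le v_0$. For every fixed $r>0$,
\[
V_n(r)\to\int_\Omega\max\{\phi,\chi_{B_r(y)}\}\dd x>v_0 .
\]
So the least $r_n\ge0$ with $V_n(r_n)=v_0$ tends to $0$. By \eqref{eq:ball},
$\phi_n=\max\{\psi_n,b_{n,r_n}\}\in\Phi$ has the required properties.
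\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
All the functionals equal $\infty$ outside $\Phi\times\{\|u\|_U\le R\}$, which
is weakly$*$ compact and metrizable. We may thus argue with sequences
\cite[Prop.~8.1]{DalMaso}.

\smallskip
{\it Liminf inequality.} Let $(\phi_n,u_n)\wstar(\phi,u)$. If
$\liminf_nG_{\alpha_n\beta_n\gamma_n}(\phi_n,u_n)$ is finite, pass to a
subsequence realizing it. Proposition~\ref{prop} gives both
$u=S_{\alpha\beta}(\phi)$ and the inequality.

\smallskip
{\it Recovery sequence.} Let $G_{\alpha\beta\gamma}(\phi,u)<\infty$. It is
enough to find $\phi_n\wstar\phi$ in $\Phi$ with
\begin{equation}\label{eq:rec}
\limsup_{n\to\infty}\alpha_nP_{\gamma_n}(\phi_n)\le\alpha P_\gamma(\phi),
\end{equation}
for then $(\phi_n,S_{\alpha_n\beta_n}(\phi_n))$ is a recovery sequence by
Proposition~\ref{prop}.

{\it Case $\alpha>0$:} Here $P_\gamma(\phi)<\infty$, and Lemma~\ref{lem}
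gives \eqref{eq:rec}.

{\it Case $\alpha=0$:} We claim that $\{\psi\in\Phi:P_\gamma(\psi)<\infty\}$
is weakly$*$ dense in $\Phi$. Cut $\Omega$ by a grid of cubes $Q$. On each
$Q\cap\Omega$, replace $\phi$ by the function $\chi_{\{x_1<a_Q\}}$ having the
same integral there. The resulting designs lie in
$\Phi\cap BV(\Omega;\{0,1\})$. They converge weakly$*$ to $\phi$ as the grid
is refined, as one sees by testing with functions in $C(\overline\Omega)$.
This proves the claim for $\gamma=0$. By Lemma~\ref{lem} these designs are
$L^1$ limits of elements of $\Phi\cap H^1(\Omega)$, which proves it for
$\gamma>0$.

Now take $\phi^k\wstar\phi$ in $\Phi$ with $P_\gamma(\phi^k)<\infty$. For each
$k$, Lemma~\ref{lem} and $\alpha_n\to0$ give $\phi^k_n\to\phi^k$ with
$\alpha_nP_{\gamma_n}(\phi^k_n)\to0$. Since $\Phi$ is metrizable,
$\phi_n=\phi_n^{k(n)}$ converges weakly$*$ to $\phi$ and satisfies
\eqref{eq:rec} if $k(n)\to\infty$ slowly enough.
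\end{proof}

\begin{corollary}[Parameter asymptotics]
Let $\phi_n$ solve \eqref{eq:P} with parameters
$(\alpha_n,\beta_n,\gamma_n)\to(\alpha,\beta,\gamma)$. Along a subsequence,
$\phi_n$ converges weakly$*$ to a solution of \eqref{eq:P} with parameters
$(\alpha,\beta,\gamma)$, and the displacements converge strongly in $U$. If
$\alpha>0$, the designs converge strongly in $L^p(\Omega)$ for all $p<\infty$,
and also weakly in $H^1(\Omega)$ if in addition $\gamma>0$.
\end{corollary}

\begin{proof}
Extract a subsequence with $\phi_n\wstar\phi$. Comparison with recovery
sequences shows that the upper limit of the minimal values is at most
$\min G_{\alpha\beta\gamma}<\infty$. Proposition~\ref{prop} then shows that
$\phi$ is optimal and gives the convergences, since $0\le\phi_n\le1$.
\end{proof}

\begin{remark}[Both amendments are necessary]\label{rem}
Let $\alpha>0$ and $0<\gamma_n\to0$. The $\Gamma$-limit is unique, and every
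$\phi\in\Phi\cap BV(\Omega;\{0,1\})$ has positive perimeter. So
Theorem~\ref{thm:gamma} fails for any constant other than \eqref{eq:kappa}.
In Theorem~\ref{thm:ex} the constant is immaterial, as it can be absorbed
into $\eta$ when $\gamma=0$.

Next, \eqref{eq:K} cannot be replaced by asking that $K$ map bounded sets to
precompact ones. Fix $y\in\Omega$ and let $\ell(\phi)$ be a Banach limit of
the averages of $\phi$ over the balls $B_j=B_{1/j}(y)$. Let $K\phi$ be the
constant function
\[
K\phi=\ell(\phi)+\int_\Omega|x-y|\,\phi(x)\dd x,
\]
so that $K$ is bounded and of rank one. The integral attains its maximum $M$
over $\Phi$ only at $\phi^*=\chi_{\{|x-y|>r\}}$ for a suitable $r>0$, and
$\ell(\phi^*)=0$. Thus $K\phi<1+M$ on $\Phi$. On the other hand, the designs
$(1-|B_j|/v_0)\phi^*+\chi_{B_j}$ lie in $\Phi$ for large $j$, and their images
tend to $1+M$. Take $\alpha=0$, $\beta=1$, $f=0$, a traction that does not
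vanish on $U$, and $\bC(s)=(2+\arctan s)\mathbb I$. The compliance is a
positive multiple of $1/(2+\arctan K\phi)$, which has no minimum on $\Phi$.
So Theorem~\ref{thm:ex} fails. Theorem~\ref{thm:gamma} then fails as well,
already for constant parameters, since a coercive $\Gamma$-limit attains its
minimum.
\end{remark}

\section{Lagrangian formulation}\label{sec:L}

Estimate \eqref{eq:res} also yields the characterization of stationary points
in \cite{AMMS}, with no need to differentiate $S_{\alpha\beta}$. As in
\cite{AMMS}, we drop the constraints on $\phi$, take $\bC$ of class $C^1$, and
define
\begin{align*}
L(\phi,u,e,\sigma)&=C(\phi,u)+\frac\alpha2P_\gamma(\phi)
-\frac12\int_\Omega\bC(\rho)e:e\dd x\\
&\quad+\int_\Omega\sigma:(e-\eps(u))\dd x,
\end{align*}
where $\rho=\alpha\phi+\beta K\phi$ and $e,\sigma\in L^2(\Omega;\R^{3\times3})$.
So that the variations in $\phi$ exist, we assume that $K$ takes values in
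$L^\infty(\Omega)$, and we use the directions $\tilde\phi\in L^\infty(\Omega)$
along which $\alpha P_\gamma$ is differentiable at $\phi$.

\begin{theorem}[Lagrangian formulation]
Let $u=S_{\alpha\beta}(\phi)$. The reduced cost
$\psi\mapsto C(\psi,S_{\alpha\beta}(\psi))+\alpha P_\gamma(\psi)$ is
stationary at $\phi$ if and only if $L$ is stationary at
$(\phi,u,\eps(u),\bC(\rho)\eps(u))$.
\end{theorem}

\begin{proof}
At this point the variations of $L$ in $e$ and $\sigma$ vanish by inspection,
and the variation in $u$ vanishes by \eqref{eq:state}. Set
$\phi_t=\phi+t\tilde\phi$, $u_t=S_{\alpha\beta}(\phi_t)$, and
$\tilde\rho=\alpha\tilde\phi+\beta K\tilde\phi$. Test the equation for $u_t$
with $u$ and the equation for $u$ with $u_t$. Subtracting gives
\begin{align*}
C(\phi_t,u_t)-C(\phi,u)&=t\int_\Omega\tilde\phi f\cdot(u_t+u)\dd x\\
&\quad-\int_\Omega\big(\bC(\rho+t\tilde\rho)-\bC(\rho)\big)
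\eps(u_t):\eps(u)\dd x .
\end{align*}
By \eqref{eq:res}, $u_t\to u$ in $U$ as $t\to0$. Dividing by $t$, we find that
the derivative of the reduced cost in the direction $\tilde\phi$ is
\[
2\int_\Omega\tilde\phi f\cdot u\dd x
-\int_\Omega\tilde\rho\,\bC'(\rho)\eps(u):\eps(u)\dd x
+\delta(\alpha P_\gamma)(\phi)[\tilde\phi].
\]
This equals $2\,\delta_\phi L[\tilde\phi]$ at the given point.
\end{proof}

\end{document}
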